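# Targeted Influence Maximization with Non-Target Constraints in Minor-Free Networks: A Quasi-Polynomial Algorithm with Polylogarithmic Threshold Violation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Constrained Targeted Influence Maximization, one chooses at most $k$ seeds in an independent cascade network so as to maximize the expected number of influenced targets, while the expected number of influenced non-targets stays within a threshold $\theta$. Known guarantees compare against a restricted optimum, carry an instance-dependent error, or lose a factor polynomial in the number $n$ of nodes. We show that a polylogarithmic loss suffices when the network excludes a fixed minor.

Suppose that $\theta\ge1$ and that the part of the network from which a non-target can be reached has no $K_h$ minor. We give a randomized algorithm that runs in time $\varepsilon^{-1}\exp(O(h^2\log^{11}n))$. With high probability it finds at most $k$ seeds with target influence at least $(1-1/e-\varepsilon)OPT-1/n$ and non-target influence $O(\varepsilon^{-1}h^2\log^{14}n)\,\theta$. Edge directions and probabilities are arbitrary.

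Unless NP has randomized quasi-polynomial algorithms, known hardness results imply that the factor $1-1/e$ and a nearly logarithmic violation are both necessary, and that no polylogarithmic violation is achievable on general networks. Our main tool is a decomposition theorem that separates the influence of a seed set using a few sampled cascades.

## CHAPTER 1. INTRODUCTION

A message released into a network does not stay with its intended audience. A campaign must therefore weigh the people it wants to reach against those it would rather avoid. This work studies how the structure of the network determines whether the two can be balanced with a provable guarantee.

### 1.1 Background

Kempe et al. (2003) showed that expected influence in the Independent Cascade (IC) model is a monotone submodular function of the seed set. Greedy selection therefore achieves a $(1-1/e-\varepsilon)$ approximation. Somisetty (2017) labeled nodes as targets and non-targets and bounded the expected number of influenced non-targets. The resulting problem is called Constrained Targeted Influence Maximization (CTIM).

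Submodularity helps in the objective but hurts in the constraint. Many seeds may be affordable together only because their cascades reach the same non-targets, and adding one seed at a time need not discover such a group. The guarantees in Somisetty (2017) accordingly refer to restricted benchmarks. That thesis closes by asking how network structure affects solution quality.

### 1.2 Driving Problem

On which networks can the $(1-1/e)$ guarantee be recovered against the true optimum of CTIM, with only a small violation of the threshold?

Planar and, more generally, minor-free networks are natural candidates because they have separators. But a planar separator may need about $\sqrt n$ nodes, and these may influence far more non-targets than the optimum does. In deterministic problems one can often use paths of the optimal solution as separators. In a cascade those paths are random, and each individual path may be exponentially unlikely.

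### 1.3 Contributions

Our main result, Theorem 2, applies when $\theta\ge1$ and the edges leading towards non-targets form a graph with no $K_h$ minor. For fixed $h$ and $\varepsilon$, it gives a randomized quasi-polynomial algorithm that

- uses at most $k$ seeds,
- reaches a $(1-1/e-\varepsilon)$ fraction of the optimum, up to an additive $1/n$, and
- exceeds $\theta$ by at most a polylogarithmic factor.

This covers planar, bounded-genus and bounded-treewidth networks, with no assumption on edge probabilities or on the length of cascades. We know of no earlier subpolynomial bound, even for planar networks with probabilistic edges.

Theorem 1 translates known hardness results to CTIM. Assuming that NP has no randomized quasi-polynomial algorithms, the two theorems give a dichotomy: a minor-closed class of graphs admits a guarantee of this kind exactly when it is not the class of all graphs.

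The main new ingredient is the decomposition in Theorem 3. Any seed set can be split into two balanced parts whose non-target influences become almost disjoint once polylogarithmically many sampled single-seed cascades are removed. Moreover, the removal hides only a controlled amount of influence from *every* other seed set. The second property allows an algorithm to guess the removed cascades without knowing the optimum.

### 1.4 Organization

Chapter 2 reviews the model and earlier work. Chapter 3 defines the problem, discusses its complexity, and derives the algorithm's guarantee from the decomposition theorem. Chapter 4 proves that theorem. Chapter 5 discusses limitations and open questions.

## CHAPTER 2. REVIEW OF LITERATURE

### 2.1 Independent Cascade Model

A network is a directed graph $G=(V,E)$ on $n$ nodes with a probability $p(e)$ on each edge. In a *realization* $\omega$, each edge $e$ is *live* independently with probability $p(e)$. A seed set influences the nodes that it reaches by live paths (Kempe et al. (2003)). An undirected edge is represented by two opposite edges.

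Besides Hoeffding's inequality, we use two standard facts.

- **Maximal inequality.** A nonnegative martingale of mean $c$ exceeds $\ell c$ at some time with probability at most $1/\ell$.
- **BK inequality** (van den Berg and Kesten (1985)). Let $\mathcal A$ and $\mathcal B$ be events preserved by adding live edges. The probability that they are witnessed by disjoint sets of live edges is at most $\Pr(\mathcal A)\Pr(\mathcal B)$.

### 2.2 Maximization under Non-Target Constraints

Somisetty (2017) compares greedy selection with the optimum for threshold one, up to an additive error, and with a *robust* optimum that stays feasible after any $k$ targets are added. Padmanabhan et al. (2018, 2023) continue this line with guarantees that have instance-dependent errors.

Iyer and Bilmes (2013) study submodular maximization under a general submodular constraint. Their worst-case bicriteria factor is about $\sqrt n$, which is essentially optimal for value oracles. CTIM with deterministic edges and no seed budget corresponds to Partial Red-Blue Set Cover. For that problem, Chlamtáč et al. (2023) obtain a factor of about the cube root of the number of sets.

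### 2.3 Separators and Recursive Greedy

Thorup (2004) separates planar digraphs by directed paths. Friggstad and Mousavi (2023) buy such separators and recurse in order to approximate Directed Steiner Tree. We follow this general plan and borrow several standard devices:

- Lemma 2 adapts the clique-minor arguments of Alon et al. (1990) and Plotkin et al. (1994).
- Lemma 4 uses the random partition of Călinescu et al. (2005).
- The search is a recursive greedy algorithm in the style of Chekuri and Pál (2005), with a gain threshold as in Badanidiyuru and Vondrák (2014).

### 2.4 Gluing Inequalities

Kozma and Nitzan (2024) conjectured, for undirected percolation, a lower bound on connection probabilities through an intermediate set. It was proved in 2026; see Gouéré (2026) for an exposition. Our Lemma 1 is related in spirit but does not use that result. It concerns directed networks and bounds the connections that an independent cascade destroys. Its moment computation is that of Khas'minskii (1959).

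## CHAPTER 3. PROPOSED METHOD

### 3.1 Problem Definition

Let $T$ and $N$ be disjoint sets of *targets* and *non-targets*. Any remaining nodes are neutral. Let $\sigma_T(S)$ and $\sigma_N(S)$ be the expected numbers of targets and non-targets influenced by $S$.

**Problem 1 (CTIM).** *Given $k$ and $\theta$, maximize $\sigma_T(S)$ subject to $|S|\le k$ and $\sigma_N(S)\le\theta$.*

Write $OPT_{k,\theta}$ for the optimal value. An *$(\alpha,\beta)$-algorithm* takes an instance with $\theta\ge1$ and, with probability at least $2/3$, returns a set $X$ with
$$|X|\le k,\qquad \sigma_T(X)\ge\alpha\,OPT_{k,\theta}-1,\qquad \sigma_N(X)\le\beta\theta.$$

Call an edge *relevant* if its head is a non-target or has a directed path to one. Let $G_N$ be the undirected graph on $V$ formed by the relevant edges. Only these edges affect $\sigma_N$.

A graph has a *$K_h$ minor* if it contains $h$ disjoint connected node sets that are pairwise adjacent. Our structural assumption is that $G_N$ has no $K_h$ minor.

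#### 3.1.1 Complexity

When $N$ is empty, CTIM is ordinary influence maximization, for which no constant better than $1-1/e$ is achievable (Feige (1998); Kempe et al. (2003)). The following limits on $\beta$ also follow from known results.

**Theorem 1.** *Suppose that NP has no bounded-error quasi-polynomial algorithms, and fix $\eta\in(0,1)$. Even if all probabilities equal one, there is no quasi-polynomial*

1. *$(1/2,\log^{1-\eta}n)$-algorithm for instances in which $G_N$ is a forest;*
2. *$(1/2,2^{\log^{1-\eta}n})$-algorithm for arbitrary instances.*

*Proof.* Under the assumption, for every $\eta'>0$, the following cannot be approximated in quasi-polynomial time on inputs of size $n$:

- Group Steiner Tree on trees, within $\log^{2-\eta'}n$ (Halperin and Krauthgamer (2003));
- Red-Blue Set Cover, within $2^{\log^{1-\eta'}n}$ (Dinur and Safra (2004); Carr et al. (2000)).

Both problems ask for seeds that reach each of $q$ given groups of nodes while reaching few non-targets. For the first, round the weights to positive integers of polynomial size, subdivide the edges accordingly, direct them towards the root, and make all nodes non-targets. This loses a constant factor. For the second, give each set a target node pointing to its red elements, which are the non-targets. Each blue element defines the group of sets containing it.

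For each group, add $8q$ targets with edges from all members of the group. These edges are not relevant. Set $k=q$ and guess the optimal cost $\theta$, which we may assume is positive. Then $OPT_{k,\theta}\ge8q^2$, while $q$ seeds that reach $u$ groups influence at most $8qu+q$ targets.

A $(1/2,\beta)$-algorithm thus reaches at least $q/4$ groups at cost at most $\beta\theta$. Its output can be checked, so its success probability can be amplified. Repeating on the unreached groups gives an $O(\beta\log q)$ approximation, a contradiction in both cases. □

### 3.2 Algorithm for Minor-Free Networks

We may assume that $h\le n+1$ and $k,\theta\le n$. We also assume that $n$ exceeds a large absolute constant, since smaller instances can be solved exhaustively. Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$, and put
$$D=\lceil\log_{3/2}n\rceil,\quad \ell=\lceil28H_nD\rceil,\quad \gamma=1/\ell,\quad \zeta=n^{-2},\quad t=\lceil7\log_2n\rceil,\quad Q=n^4,$$
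$$M=h^2\ell\,(2\lceil\log_2n\rceil+5),\quad m=\lceil\ell D\ln(2n^8t^D)\rceil,\quad \kappa=4H_n\ell mM\ln(1+2mQ).$$
Thus $M=O(h^2\log^3n)$, $m=O(\log^4n\log\log n)$ and $\kappa=O(h^2\log^{11}n\log\log n)$.

Except when we estimate $\sigma_T$, realizations contain only relevant edges.

#### 3.2.1 Residual Systems

The recursion must record which influence has already been paid for. A *system* $\mathcal U$ is a nonempty family of subsets of $V$. Informally, a live path remains unpaid if it lies inside one member of $\mathcal U$.

Given a system and a realization, write $u\to_r v$ if there is a live walk from $u$ to $v$ that can be cut into $r$ consecutive segments, each with all its nodes in one member of $\mathcal U$. Consecutive segments share an endpoint, and segments of length zero are allowed. We add the words *off $B$* if the walk can be chosen to avoid the node set $B$. For a set $X$, the notation $X\to_r v$ means that $u\to_r v$ for some $u\in X$.

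The relation $u\to_r v$ implies $u\to_{r+1}v$. Taking a prefix or cutting out a cycle does not increase the number of segments, so the walk may always be taken to be a path. Define
$$g^r_{\mathcal U}(X)=\sum_{b\in N}\Pr(X\to_r b),\qquad C^r_{\mathcal U}(s,\omega)=\{v:s\to_r v\text{ in }\omega\}.$$
The function $g^r_{\mathcal U}$ is monotone and subadditive. For $\mathcal U=\{V\}$ it equals $\sigma_N$ for every $r$.

The algorithm measures cost by $g^1$. The analysis measures parts of the optimum by $g^r$ with larger $r$, and gives up one segment at each level of recursion.

At the start, for each $d\in\{1,\dots,D\}$ and $j\in\{1,\dots,t\}$, draw a list $\Omega^d_j$ of $mQ$ realizations, all independently. A *$d$-refinement* of $\mathcal U$ is a system
$$\mathcal U'=\{U\setminus A_j:\ U\in\mathcal U,\ 1\le j\le t\},$$
where each $A_j$ is a union of at most $mM$ sets $C^d_{\mathcal U}(s,\omega)$ with $s\in V$ and $\omega\in\Omega^d_j$. A system has at most $(nmQ+1)^{mMt}$ such refinements.

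#### 3.2.2 Separator Greedy Algorithm

Draw $n^9$ further realizations. Let $f$ and $\hat g_{\mathcal U}$ be the sample averages over them that estimate $\sigma_T$ and $g^1_{\mathcal U}$. The function $f$ is monotone and submodular. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$.

Algorithm 1 tries every refinement and solves two subproblems in turn. Algorithm 2 calls it repeatedly to build a greedy sequence.

**Algorithm 1:** *Search*

```
Data: system U, height d, budget β, chosen seeds Y, gain threshold τ
begin
  Candidates ← the empty list, and each list (v) with f({v} | Y) ≥ τ
  if d ≥ 1 then
    foreach d-refinement U' of U do
      foreach β1, β2 ∈ {0, ζ, 2ζ, ...} with β1 + β2 ≤ β do
        X1 ← Search(U', d−1, β1, Y, τ)
        X2 ← Search(U', d−1, β2, Y ∪ X1, τ)
        add the list X1 followed by X2 to Candidates
  return a candidate X with ĝ_U(X) ≤ β that maximizes f(X | Y)
```

**Algorithm 2:** *SeparatorGreedy*

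```
Data: labeled network G, budget k, threshold θ, parameters h and ε
begin
  β0 ← ⌈4κ(D+1)θ⌉
  foreach positive multiple z of n^(−9) with z ≤ n do
    Y ← the empty list
    repeat ⌈(D+1)/ε⌉ times, stopping early if f(Y) ≥ z
      τ ← (1−ε)(z − f(Y))/k
      append Search({V}, D, β0, Y, τ) to Y
    record the first min(k, |Y|) entries of Y
  return the recorded set with the largest value of f
```

**Theorem 2.** *Suppose that $G_N$ has no $K_h$ minor, $\theta\ge1$ and $0<\varepsilon\le1/2$. Algorithm 2 runs in time $\varepsilon^{-1}\exp(O(h^2\log^{11}n))$ and returns a set $X$ of at most $k$ seeds. With probability at least $1-2/n$,*
$$\sigma_T(X)\ge(1-1/e-\varepsilon)\,OPT_{k,\theta}-1/n,\qquad \sigma_N(X)=O(\varepsilon^{-1}h^2\log^{14}n)\,\theta.$$

The proof rests on the following theorem, which is proved in Chapter 4.

**Theorem 3 (Decomposition).** *Suppose that $G_N$ has no $K_h$ minor. Fix $1\le d\le D$, a system $\mathcal U$ with at most $t^{D-1}$ members, and a set $S$ with $|S|\ge2$. Put $c=g^{d+1}_{\mathcal U}(S)$. With probability at least $1-2n^{-3}$ over $\Omega^d_1,\dots,\Omega^d_t$, there are a $d$-refinement $\mathcal U'$ and a partition $S=S_1\cup S_2$ with $|S_1|,|S_2|\le\frac23|S|$ such that*
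$$g^1_{\mathcal U}(X)\le g^1_{\mathcal U'}(X)+\kappa c+\zeta\quad\text{for all }X\subseteq V,\tag{3.1}$$
$$g^d_{\mathcal U'}(S_1)+g^d_{\mathcal U'}(S_2)\le(1+1/D)\,c+\zeta.\tag{3.2}$$

*Proof of Theorem 2.*

**Time and sampling error.** The recursion has depth $D$, and each call makes at most $(nmQ+1)^{mMt}n^{O(1)}$ further calls. Each system has at most $t^D$ members, and all quantities used are computed by graph searches inside these members. This gives the stated running time.

The same count shows that at most $\exp(O(h^2\log^{11}n))$ systems can arise. They are independent of the $n^9$ evaluation samples. By Hoeffding's inequality, a given estimate errs by more than $\zeta$ with probability at most $2e^{-2n^3}$. Hence, with probability at least $1-1/n$,
$$|f(X)-\sigma_T(X)|\le\zeta,\qquad|\hat g_{\mathcal U}(X)-g^1_{\mathcal U}(X)|\le\zeta$$
for all these systems and all $X$. Assume this from now on.

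**Non-target influence.** Each list appended by Algorithm 2 has non-target influence at most $\beta_0+\zeta$. By subadditivity, the output has non-target influence $O(\kappa D^2\theta/\varepsilon)$, which is within the stated bound.

**Decomposing the optimum.** Let $S^*$ be optimal. We may assume $f(S^*)>0$, since otherwise the bound on $\sigma_T$ is trivial.

Build a binary tree of triples $(S,\mathcal U,d)$ with root $(S^*,\{V\},D)$. A triple with $|S|=1$ is a leaf. Any other triple has the children $(S_i,\mathcal U',d-1)$ given by Theorem 3. Throughout, $|S|\le(3/2)^d$ and $|\mathcal U|\le t^{D-d}$, so the theorem applies.

There are at most $n$ triples of height $d$, and they depend only on the lists of greater height. The construction therefore succeeds with probability at least $1-2Dn^{-2}\ge1-1/n$.

For a triple $\nu=(S,\mathcal U,d)$, put $c_\nu=g^{d+1}_{\mathcal U}(S)$. The tree has fewer than $n$ internal triples. By (3.2), the sum of $c_\nu$ at any one height is at most
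$$(1+1/D)^D(\theta+n\zeta)\le3\theta.$$

Define budgets from the leaves upwards, rounding each up to a multiple of $\zeta$. At a leaf let $\beta_\nu=c_\nu+\zeta$. At a triple with children $\nu_1,\nu_2$ let
$$\beta_\nu=\beta_{\nu_1}+\beta_{\nu_2}+\kappa c_\nu+4\zeta.$$
The root budget is at most $3\kappa(D+1)\theta+10n\zeta\le\beta_0$.

**The gain of one search.** We claim that, for every triple $\nu=(S,\mathcal U,d)$, every $\beta\ge\beta_\nu$, every $Y$ and every $\tau>0$, the list $X=\mathrm{Search}(\mathcal U,d,\beta,Y,\tau)$ satisfies
$$f(X\mid Y)\ge\frac{f(S\mid Y)-\tau|S|}{d+1}.\tag{3.3}$$
At a leaf, either the right side is negative or $S$ itself is a candidate within budget.

At an internal triple, consider the candidate $X_1\cup X_2$ obtained from the tree's refinement $\mathcal U'$ and the budgets $\beta_{\nu_1},\beta_{\nu_2}$. By (3.1) and subadditivity,
$$\hat g_{\mathcal U}(X_1\cup X_2)\le g^1_{\mathcal U'}(X_1)+g^1_{\mathcal U'}(X_2)+\kappa c_\nu+2\zeta\le\beta_\nu.$$
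So this candidate is within budget. Let $v=f(X_1\cup X_2\mid Y)$. Induction and submodularity give
$$\begin{aligned}
d\,v&\ge f(S_1\mid Y)+f(S_2\mid Y\cup X_1)-\tau|S|\\
&\ge f(S\mid Y\cup X_1)-\tau|S|\\
&\ge f(S\mid Y)-v-\tau|S|.
\end{aligned}$$
This proves (3.3).

**Target influence.** Consider the iteration with $z=f(S^*)$. Since $f(S^*\mid Y)\ge z-f(Y)$, inequality (3.3) shows that each round gains at least $\varepsilon(z-f(Y))/(D+1)$. The final list therefore has value at least $(1-1/e)z$. This suffices if the list has at most $k$ entries.

Suppose it has more. Each entry returned by Search has gain at least $\tau$ over $Y$ and the entries before it. So an entry that follows a prefix $P$ of the final list gains at least $(1-\varepsilon)(z-f(P))/k$. The first $k$ entries thus have value at least
$$(1-e^{-(1-\varepsilon)})z\ge(1-1/e-\varepsilon)z.$$
Passing from $f$ to $\sigma_T$ loses at most $2\zeta\le1/n$. □

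## CHAPTER 4. PROOF OF THE DECOMPOSITION THEOREM

Fix $\mathcal U$, $S$, $d$ and $c$ as in Theorem 3. Arrows refer to $\mathcal U$ unless stated otherwise. Put
$$C(\omega)=\{v:S\to_d v\},\qquad w(\omega)=|\{b\in N:S\to_{d+1}b\}|,$$
so that $\mathbb E\,w=c$.

### 4.1 Deleting Sampled Cascades

Explore $C(\omega)$ one node at a time, starting from $V_0=\emptyset$. At time $i$ we know the states of all edges with tail in $V_i$. Let $\mathcal F_i$ denote the history so far. If the known live edges show that $S\to_d v$ for some $v\notin V_i$, add the first such node in a fixed order to obtain $V_{i+1}$. Otherwise put $V_{i+1}=V_i$.

The exploration has three properties.

- $V_{i+1}$ is determined by $\mathcal F_i$.
- Given $\mathcal F_i$, the edges with tail outside $V_i$ are independent with their original probabilities.
- $V_n=C(\omega)$. Indeed, on a witnessing walk to a node of $C(\omega)\setminus V_i$, the first node outside $V_i$ is eligible to be added.

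Let $\mu_i=\mathbb E[w\mid\mathcal F_i]$. Call $\omega$ *calm* if $\mu_i\le\ell c$ for all $0\le i\le n$. By the maximal inequality,
$$\Pr(\omega\text{ is not calm})\le\gamma.\tag{4.1}$$
Calmness is used only in the analysis.

For $X,B\subseteq V$, define
$$z_b(\omega,B)=|\{x\in X:x\to_1b\text{ off }B\}|,\qquad\Phi(\omega,B)=\sum_{b\in N}H_{z_b(\omega,B)},$$
and let $F_X(B)=\mathbb E_\omega\Phi(\omega,B)$. This is a deterministic, nonincreasing function of $B$. The next lemma shows that deleting a few calm cascades lowers it only a little, however they are selected.

**Lemma 1.** *Let $\omega_1,\dots,\omega_q$ be independent realizations. Let $A$ be a set determined by them that is always contained in the union of $C(\omega_i)$ over at most $J$ calm realizations $\omega_i$. Then, for every fixed $X\subseteq V$,*
$$\mathbb E\,[F_X(\emptyset)-F_X(A)]\le2H_n\ell c\,J\ln(1+2q).$$

*Proof.* Write $F=F_X$ and $a=H_n\ell c$. First consider one realization $\omega$ and a fixed set $B$.

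The quantity $\Phi(\omega,B\cup V_i)$ uses no edge with tail in $V_i$. Therefore
$$F(B\cup V_i)=\mathbb E[\Phi(\omega,B\cup V_i)\mid\mathcal F_i].$$
If $z_b(\omega,B\cup V_i)>z_b(\omega,B\cup V_n)$, then some one-segment live path to $b$ contains a node $y\in C(\omega)$. In that case $S\to_d y\to_1b$, so $b$ is counted by $w(\omega)$. Thus
$$\Phi(\omega,B\cup V_i)-\Phi(\omega,B\cup V_n)\le H_nw(\omega).$$
Taking conditional expectations gives
$$\mathbb E[F(B\cup V_i)-F(B\cup V_n)\mid\mathcal F_i]\le H_n\mu_i.\tag{4.2}$$

Let $i^*$ be the first $i$ with $\mu_i>\ell c$, or $n$ if there is none. Put $\bar C(\omega)=V_{i^*}$, which equals $C(\omega)$ when $\omega$ is calm. For $0\le i<n$ let
$$\xi_i=\mathbf 1[i<i^*]\,\bigl(F(B\cup V_i)-F(B\cup V_{i+1})\bigr).$$
Each $\xi_i$ is nonnegative and determined by $\mathcal F_i$. By (4.2), $\mathbb E[\sum_{j\ge i}\xi_j\mid\mathcal F_i]\le a$.

Summing out the last index repeatedly, we obtain for every integer $p\ge1$
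$$\mathbb E\Bigl(\sum_i\xi_i\Bigr)^p\le p!\sum_{i_1\le\dots\le i_p}\mathbb E[\xi_{i_1}\cdots\xi_{i_p}]\le p!\,a^p.$$
If $a=0$, all these decrements vanish almost surely and the lemma follows. Otherwise the exponential series gives
$$\mathbb E\exp\Bigl(\frac{F(B)-F(B\cup\bar C(\omega))}{2a}\Bigr)\le2.\tag{4.3}$$

For a fixed set $I$ of indices, let $\Delta_I=F(\emptyset)-F(\bigcup_{i\in I}\bar C(\omega_i))$. Apply (4.3) to one realization at a time, with $B$ the union of the earlier sets. This gives $\mathbb E\,e^{\Delta_I/(2a)}\le2^{|I|}$. By Jensen's inequality,
$$\mathbb E\max_{|I|\le J}\Delta_I\le2a\ln\sum_{|I|\le J}2^{|I|}\le2aJ\ln(1+2q).$$
Since $F$ is nonincreasing, $F(\emptyset)-F(A)\le\max_{|I|\le J}\Delta_I$. □

### 4.2 Separators Made of Few Pieces

This section contains the only use of the excluded minor. Let $\mathcal P$ be any family of node sets, called *pieces*. For $B\subseteq V$, let $\operatorname{dist}_B(u,v)$ be the least number of pieces whose union contains all nodes of some $u$–$v$ path in $G_N-B$. It is infinite if no such path and pieces exist. This function is symmetric, satisfies the triangle inequality, and is nondecreasing in $B$.

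**Lemma 2.** *If $G_N$ has no $K_h$ minor, there is a union $B$ of at most $M$ pieces such that, for every node $v$, at most $|S|/2$ nodes $s\in S$ satisfy $\operatorname{dist}_B(v,s)\le\ell$.*

*Proof.* Put $\lambda=\lceil\log_2n\rceil+2$ and $L=(2\lambda+1)\ell$, so that $M=h^2L$. Let $\rho_B(v)$ be the least $j$ such that more than half of $S$ lies within $\operatorname{dist}_B$-distance $j$ of $v$, or $\infty$ if there is none. Define
$$\Psi(B)=\sum_{v\in V}2^{-\rho_B(v)/\ell}.$$

A *model* is a family of disjoint, connected, pairwise adjacent node sets in $G_N$, each covered by at most $hL$ pieces. The empty family is a model, and every model has at most $h-1$ sets. Choose a model whose union $B_0$ minimizes $\Psi$.

It suffices to show that $\rho_{B_0}(v)>\ell$ for all $v$. We can then take $B\supseteq B_0$ to be the union of the covering pieces.

Suppose instead that $\rho_{B_0}(o)\le\ell$. Then $o\notin B_0$, and $o$ lies in a piece. Call a set of the model *near* if it has a neighbor $u$ with $\operatorname{dist}_{B_0}(o,u)\le L$. Let $W$ consist of $o$ and one such $o$–$u$ path for each near set. Then $W$ is covered by at most $1+(h-1)L\le hL$ pieces, so the near sets together with $W$ form a model.

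Let $B_1$ be the union of the near sets. We have
$$\operatorname{dist}_{B_1}(o,u)\le L\ \Longrightarrow\ u\notin B_0.\tag{4.4}$$
Otherwise the first node of $B_0$ on a witnessing path would belong to a near set, although the path avoids $B_1$.

Now suppose $\rho_{B_1}(v)\le\lambda\ell$. The majorities of $S$ around $o$ and around $v$ intersect, so $\operatorname{dist}_{B_1}(o,v)\le(\lambda+1)\ell$. Every node on a path witnessing $\rho_{B_1}(v)$ is therefore within $\operatorname{dist}_{B_1}$-distance $L$ of $o$. By (4.4) these paths avoid $B_0$, and so $\rho_{B_0}(v)=\rho_{B_1}(v)$.

Every other node contributes at most $2^{-\lambda}$ to $\Psi(B_1)$. Hence
$$\Psi(B_1)\le\Psi(B_0)+n2^{-\lambda}\le\Psi(B_0)+\tfrac14.$$
Deleting $W$ in addition increases no term of $\Psi$, and it lowers the term of $o$ from at least $1/2$ to zero. Thus $\Psi(B_1\cup W)\le\Psi(B_0)-1/4$, contradicting minimality. □

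### 4.3 A Common Partition

A *pool* $\Omega$ is a list of $Q$ independent realizations. Take as pieces the sets $C^d_{\mathcal U}(s,\omega')$ with $s\in S$ and $\omega'\in\Omega$ calm. Let $B(\Omega)$ be the set given by Lemma 2, chosen by a fixed rule. Write $\operatorname{dist}_\Omega$ for the distance defined by these pieces and this set.

Let $\omega$ be a further, independent realization, and let $b\in N$. Say that $\Omega$ *splits* $(\omega,b)$ if there are $s_1,s_2\in S$ with $\operatorname{dist}_\Omega(s_1,s_2)>2$ such that both satisfy $s_i\to_d b$ off $B(\Omega)$ in $\omega$.

**Lemma 3.** $\displaystyle\sum_{b\in N}\Pr_{\Omega,\omega}\bigl(\Omega\text{ splits }(\omega,b)\bigr)\le3\gamma c.$

*Proof.* For $B\subseteq V$, $s\in S$ and $y\in V$, consider the event that a realization is calm and has $s\to_d y$ off $B$. Call $\Omega$ *complete* if every such event of probability at least $\gamma/n^2$ occurs in some member of $\Omega$. A pool is incomplete with probability at most
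$$2^nn^2e^{-\gamma Q/n^2}\le\gamma.$$
Splitting requires $S\to_d b$, so incomplete pools contribute at most $\gamma c$ to the sum.

Fix a complete pool and put $B=B(\Omega)$. Let $\mathcal E$ be the event that $s\to_d y$ off $B$ for some pair $(s,y)\in S\times V$ with $\operatorname{dist}_\Omega(s,y)>1$. No calm member of $\Omega$ connects such a pair in this way, because the path would lie in a single piece. Completeness, a union bound over pairs, and (4.1) give $\Pr(\mathcal E)\le2\gamma$.

Suppose that $\Omega$ splits $(\omega,b)$. Choose live $d$-segment paths $\pi_i$ from $s_i$ to $b$ that avoid $B$. Let $j_i(v)$ be the index of the first segment of $\pi_i$ containing $v$. Let $x_i$ be the first node of $\pi_i$ that lies on the other path.

By symmetry, assume $j_1(x_1)\le j_2(x_2)$, and put $x=x_1$. Since $x_2$ comes no later than $x$ on $\pi_2$, we have $j_1(x)\le j_2(x)$.

The three paths $\pi_1[s_1,x]$, $\pi_2[s_2,x]$ and $\pi_2[x,b]$ are edge-disjoint. Either of the first two, followed by the third, witnesses $S\to_{d+1}b$. For the first, this is because the number of segments is at most
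$$j_1(x)+(d-j_2(x)+1)\le d+1.$$
By the triangle inequality, $\operatorname{dist}_\Omega(s_i,x)>1$ for some $i$. The path $\pi_i[s_i,x]$ then witnesses $\mathcal E$, and the other two paths witness $S\to_{d+1}b$.

The BK inequality now bounds the probability of splitting by $2\gamma\Pr(S\to_{d+1}b)$. Summing over $b$, complete pools contribute at most $2\gamma c$. □

Different pools may separate $S$ in different ways. We next extract one partition that serves them on average. Define
$$Z(\omega,b)=\Bigl\{s\in S:\ \Pr_\Omega\bigl(s\to_d b\text{ off }B(\Omega)\text{ in }\omega\bigr)\ge1-\gamma\Bigr\}.$$

**Lemma 4.** *There is a partition $S=S_1\cup S_2$ with $|S_1|,|S_2|\le\frac23|S|$ and*
$$\sum_{i=1}^2\sum_{b\in N}\Pr_\omega\bigl(Z(\omega,b)\cap S_i\ne\emptyset\bigr)\le(1+1/D)\,c.$$

*Proof.* Define a metric on $S$ by $\delta(s,s)=0$ and
$$\delta(s,s')=\mathbb E_\Omega\min\{1,\operatorname{dist}_\Omega(s,s')/\ell\}\qquad(s\ne s').$$

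For every pool and every $s\in S$, at least $|S|/2$ seeds other than $s$ are at distance more than $\ell$ from $s$. If $\operatorname{dist}_\Omega(s,s)=1$, this is Lemma 2. Otherwise all distances from $s$ are infinite, and $|S|-1\ge|S|/2$. The average of $\delta(s,\cdot)$ over $S$ is therefore at least $1/2$. As $\delta\le1$, every ball of radius $1/4$ contains at most $\frac23|S|$ seeds.

Let $s\ne s'$ belong to $Z(\omega,b)$. With probability at least $1-2\gamma$ over $\Omega$, both reach $b$ in $d$ segments off $B(\Omega)$. In that case their distance is at most $2$, unless $\Omega$ splits $(\omega,b)$. Since $2/\ell=2\gamma$,
$$\operatorname{diam}_\delta Z(\omega,b)\le4\gamma\,\mathbf 1[Z(\omega,b)\ne\emptyset]+\Pr_\Omega\bigl(\Omega\text{ splits }(\omega,b)\bigr),$$
where the empty set has diameter zero. We also have $\sum_b\Pr(Z(\omega,b)\ne\emptyset)\le c$. Together with Lemma 3, this gives
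$$\sum_{b\in N}\mathbb E_\omega\operatorname{diam}_\delta Z(\omega,b)\le7\gamma c.\tag{4.5}$$

Choose a radius $R$ uniformly in $[0,1/4]$ and, independently, a uniformly random order of $S$. Form clusters by assigning each seed to the first seed within $\delta$-distance $R$ of it.

A set $Z$ of diameter $\Delta$ meets more than one cluster with probability at most $4H_n\Delta$. To see this, list the seeds by nondecreasing distance from $Z$, and let $u$ be the first seed in the random order that is within $R$ of $Z$. If $Z$ is divided, then $R\in[\delta(u,Z),\delta(u,Z)+\Delta)$, and $u$ precedes all seeds listed before it. For the $i$th listed seed, these two conditions hold with probability at most $4\Delta/i$.

By (4.5), some outcome of the clustering satisfies
$$\sum_{b\in N}\Pr_\omega\bigl(Z(\omega,b)\text{ meets more than one cluster}\bigr)\le28H_n\gamma c\le c/D.$$
Every cluster has at most $\frac23|S|$ seeds. Add clusters to $S_1$ in decreasing order of size until $|S_1|\ge|S|/3$, and let $S_2$ be the rest. Both parts have size at most $\frac23|S|$.

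A nonempty set $Z(\omega,b)$ is counted twice in the sum of the lemma only if it meets more than one cluster. That sum is therefore at most $c+c/D$. □

### 4.4 Completing the Proof

*Proof of Theorem 3.* Divide each list $\Omega^d_j$ into $m$ pools, and let $A_j$ be the union of their sets $B(\Omega)$. These sets define a $d$-refinement $\mathcal U'$. They are independent copies of a random set $A$ to which Lemma 1 applies with $q=mQ$ and $J=mM$. Hence
$$\mathbb E\,[F_X(\emptyset)-F_X(A)]\le\kappa c/2\quad\text{for every }X\subseteq V.\tag{4.6}$$
Take $S_1,S_2$ from Lemma 4.

**Proof of (3.1).** Call a pair $(x,b)\in V\times N$ *sturdy* in $\omega$ if
$$\Pr_A(x\to_1b\text{ off }A\text{ in }\omega)\ge1/2.$$
This depends on the law of $A$, but not on the samples $A_j$. Call a sturdy pair *lost* if $x\to_1b$ off $A_j$ fails for every $j$.

Averaged over both $\omega$ and the lists, the number of lost pairs is at most $n^22^{-t}\le n^{-5}$. By Markov's inequality, with probability at least $1-n^{-3}$ over the lists, its average over $\omega$ is at most $\zeta$. Assume this event, which does not involve $X$.

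Now fix any $X$. Suppose that $X\to_1b$ in $\omega$ with respect to $\mathcal U$, but not with respect to $\mathcal U'$. Then either some pair $(x,b)$ is lost, or no pair $(x,b)$ with $x\in X$ is sturdy.

The first case contributes at most $\zeta$ to $g^1_{\mathcal U}(X)-g^1_{\mathcal U'}(X)$. In the second case, put $z=z_b(\omega,\emptyset)\ge1$ and $z'=z_b(\omega,A)$. Each of the $z$ connected seeds is cut off by $A$ with probability more than $1/2$, so
$$\mathbb E_A[H_z-H_{z'}]\ge\mathbb E_A\,\frac{z-z'}{z}>\frac12.$$
Sum over $b$ and average over $\omega$. By (4.6), the second case contributes at most $\kappa c$. This proves (3.1) for all $X$ simultaneously.

**Proof of (3.2).** For $x,y\in V$ and $U\in\mathcal U$, call $(x,y,U)$ *fragile* in $\omega$ if
$$\Pr_\Omega\bigl(\omega\text{ has no live path from }x\text{ to }y\text{ inside }U\setminus B(\Omega)\bigr)>\gamma/D.$$
Call $\omega$ *exceptional* if some fragile triple has such a path inside $U\setminus A_j$ for some $j$.

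That path must avoid $m$ independent sets $B(\Omega)$. So a fixed $\omega$ is exceptional with probability at most
$$n^2t^De^{-m\gamma/D}\le n^{-6}/2.$$
By Markov's inequality, with probability at least $1-n^{-3}$ over the lists, the exceptional realizations have total probability at most $n^{-3}/2$. They then contribute at most $2n\cdot n^{-3}/2=\zeta$ to the left side of (3.2).

Suppose that $\omega$ is not exceptional and that $s\in S$ satisfies $s\to_d b$ with respect to $\mathcal U'$. Each of the $d$ segments runs from some $x$ to some $y$ inside a set $U\setminus A_j$, so its triple $(x,y,U)$ is not fragile.

With probability at least $1-d\gamma/D\ge1-\gamma$ over a fresh pool $\Omega$, every segment can therefore be replaced by a live path with the same endpoints inside the corresponding set $U\setminus B(\Omega)$. Hence $s\in Z(\omega,b)$. By Lemma 4, the non-exceptional realizations contribute at most $(1+1/D)c$. This proves (3.2).

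Both inequalities hold together with probability at least $1-2n^{-3}$. □

## CHAPTER 5. SUMMARY AND DISCUSSION

When $\theta\ge1$ and $G_N$ excludes a fixed minor, the classical $(1-1/e-\varepsilon)$ guarantee holds against the true optimum of CTIM, up to an additive $1/n$. The cost is randomized quasi-polynomial time and a polylogarithmic violation of the threshold. The proof builds separators from sampled cascades and bounds the influence that their removal can hide.

The result classifies where such a guarantee is possible and is not a practical algorithm. Its exponents are large, and it gives no useful bound when $G_N$ has very large clique minors. It also gives no guarantee when the threshold must be met exactly.

### 5.1 Future Work

1. **Polynomial Time:** The running time comes from enumerating refinements. Can a relaxation or a local rule replace this enumeration?

2. **The Right Exponent:** For fixed $h\ge3$, the best violation lies between about $\log n$, under the assumption of Theorem 1, and $\log^{14}n$. A smaller violation may be possible when the whole network, and not only $G_N$, is minor-free.

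3. **Nearly Exact Thresholds:** On minor-free networks, can one keep the non-target influence within $(1+\varepsilon)\theta$ while losing only a polylogarithmic factor in target influence?
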